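\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Diffusions with a resetting boundary on a half-line:\\ the pathwise ergodic value without stability assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controlled diffusion on a half-line that is reset at the finite endpoint, and we maximize the pathwise upper limit of its average reward. The reward is bounded, the reset law has bounded support, the coefficients satisfy a local integrability condition, and some feedback control does not explode. No recurrence is assumed. We prove that an almost surely optimal control exists. The optimal value is the threshold in an integral test of Spitzer type for the best finite-horizon probabilities of exceeding a given average.

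For uncontrolled diffusions with infinite speed measure, we express this value through the solutions of a linear ordinary differential equation. We solve a drift-control example exactly, show that all stationary Markov controls can be far from optimal, and show that the test can fail for reset laws with unbounded support.
\end{abstract}

\section{Introduction}
Ergodic control on unbounded domains is usually studied under a stability or near-monotonicity assumption. Such an assumption allows one to restrict attention to positive recurrent stationary Markov controls, see \cite{ABG}.

Nikitin \cite{N} studies ergodic control of one-dimensional diffusions that are penalized and reset at the boundary. The objective is to \emph{maximize}, almost surely, the \emph{upper} limit of the average reward. On a bounded interval, the value is the constant in a Hamilton--Jacobi--Bellman equation whenever that equation is solvable, and a stationary Markov control attains it \cite[Th.~4]{N}. The problem is also formulated on a half-line, but there only uncontrolled recurrent processes are treated. For bounded rewards, these results require a finite mean of the cycle length or of the cycle reward, or a limit of the reward at infinity \cite[Th.~12, 13]{N}.

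In this work, we ask for the optimal value on the half-line when nothing keeps the process near the boundary. The upper limit then matters. A controller may keep trying for an unlikely high average, and needs only to succeed infinitely often. However, each attempt changes the position from which later attempts start, possibly forever.

The model for our answer is Spitzer's theorem \cite{S}: a random walk $(S_n)$ is positive only finitely often if and only if $\sum n^{-1}\PP(S_n>0)<\infty$. Related criteria are due to Kesten \cite{Ke} and Erickson \cite{E} for walks with undefined mean, to Alsmeyer and Buckmann \cite{AB} for walks driven by a positive recurrent chain, and to Aaronson, Thaler and Zweim\"uller \cite{ATZ} for occupation times of dynamically separated sets of infinite measure. Dolgopyat, Lenci and N\'andori \cite{DLN} show that time averages of a bounded function along a random walk can diverge although its spatial averages converge, and they give sufficient conditions for convergence. None of these works involves control. For countable Markov decision processes, stationary strategies need not be nearly optimal for the average reward, see \cite{Ro,MM}. We know of no earlier formula for the value in our problem, even for a general diffusion without control.

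Our results, all under Condition \ref{c} below, are the following. First, we determine the optimal value by an integral test and prove that it is attained. Second, for uncontrolled diffusions with infinite speed measure, null recurrent or transient, we reduce the test to an ordinary differential equation. Third, we show by examples that the value can exceed both the optimal mean reward and the reward of every stationary Markov control.

Section \ref{s:pre} describes the model. Sections \ref{s:con} and \ref{s:ren} state the two theorems, and Section \ref{s:ex} contains the examples. The proofs are given in Sections \ref{s:pcon}, \ref{s:pren} and \ref{s:pex}, respectively.

\section{Preliminaries}\label{s:pre}
\subsection{The optimization problem}
We use the weak formulation of \cite{N}. Let $B>0$, let $U$ be a compact metric space, and let $\nu$ be a probability distribution on $(-\infty,B)$. A control $u$ consists of a filtered probability space satisfying the usual conditions, an $(\mathcal F_t)$-Brownian motion $W$, a progressive $U$-valued process $u(\cdot)$, and an adapted right-continuous process $Z$ in $(-\infty,B)$. Between resets,
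\[
\mathrm{d}Z(t)=\mu(Z(t),u(t))\dd t+\sigma(Z(t),u(t))\dd W(t).
\]
Whenever $Z(t-)=B$, the process is reset to a point that has law $\nu$ and is independent of the strict past. Let $\mathcal D_x$ be the class of controls for which $Z(0)=x$ and $Z$ is defined for all times, and put $\mathcal D:=\mathcal D_0$.

Let $q(T)$ be the number of resets in $[0,T]$. For a reward function $f$ and a penalty $P_B\in\R$, define
\[
R_u(T):=\int_0^T f(Z(t),u(t))\dd t-P_B\,q(T),\qquad J(u):=\limsup_{T\to\infty}\frac{R_u(T)}{T}.
\]
The problem is to maximize $J(u)$ almost surely over $u\in\mathcal D$.

\subsection{Standing assumptions}
\begin{cond}\label{c}
The functions $\mu$, $\sigma>0$ and $f$ are Borel in $x$ and continuous in $\eta\in U$, and the following hold.
\begin{enumerate}
\item[(a)] $|\mu(x,\eta)|\le\Lambda(x)\sigma^2(x,\eta)$ and $\sigma^2(x,\eta)\ge\varsigma(x)>0$, where $\Lambda,1/\varsigma\in L_1[-n,B]$ for every $n$.
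\item[(b)] $f$ is bounded.
\item[(c)] $\nu((a,B))=1$ for some $a<0$.
\item[(d)] For some Borel function $h:(-\infty,B]\to U$, the diffusion with coefficients $\mu(x,h(x))$ and $\sigma(x,h(x))$ does not reach $-\infty$ in finite time.
\end{enumerate}
\end{cond}
Part (a) is a local version of \cite[Cond.~2]{N}. By (d), the stationary Markov control $u(t)=h(Z(t))$ belongs to every $\mathcal D_x$.

Two operations preserve admissibility. First, we may shift a control by a stopping time $\tau$ and condition on an event of $\mathcal F_\tau$, of positive probability, on which $Z(\tau)=x$. The result belongs to $\mathcal D_x$. Second, we may stop a control and continue with a piece of an independent control, beginning at a stopping time at which the latter is at the current position. The concatenated noise is a Brownian motion by L\'evy's characterization. We use these operations only at countably many positions, so no measurable selection is needed.

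\section{Main result for controlled diffusions}\label{s:con}
For $c\in\R$ and $T>0$, define
\[
p_c(T):=\sup_{u\in\mathcal D}\PP\big(R_u(T)>cT\big).
\]
This function of $T$ is lower semicontinuous from the right, hence Borel. Put
\begin{equation}\label{e:V}
V:=\inf\Big\{c\in\R\ \Big|\ \int_1^\infty p_c(T)\,\frac{\mathrm{d}T}{T}<\infty\Big\}.
\end{equation}

\begin{thm}\label{t:1}
Assume Condition \ref{c}. Then $V$ is finite, and $J(u)\le V$ a.s.\ for every $u\in\mathcal D$. There exists $u^*\in\mathcal D$ such that $J(u^*)=V$ a.s.
\end{thm}

The main assertion is the last one. In \eqref{e:V}, every horizon has its own control and a fresh start at $0$. The theorem says that one trajectory achieves the same value, even if it may never return to $0$.

\section{Main result for renewal diffusions}\label{s:ren}
Let $U$ be a single point, so that $Z$ is a renewal diffusion in the terminology of \cite{N}. We write $J(f)$ for the upper limit of its average reward. The scale function $S$ and the speed density $m$ are given by
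\[
S'(x)=\exp\Big(-2\int_0^x\frac{\mu}{\sigma^2}\Big),\qquad m=\frac1{\sigma^2S'}.
\]
If $\int_{-\infty}^Bm<\infty$, then Condition \ref{c} and Feller's test imply that the cycles have finite mean length, and $J(f)$ is the renewal--reward ratio of \cite[Th.~12]{N}. We treat the remaining case.

For $\lambda\ge0$ and $s>0$, let $\varphi=\varphi_{c,\lambda,s}$ solve
\[
\tfrac12\sigma^2\varphi''+\mu\varphi'+\big(\lambda(f-c)-s\big)\varphi=0,\qquad \varphi(B)=1,\quad\varphi'(B)=0.
\]
For $y<x<B$, define
\[
\Psi_c(x,y,s):=\inf\Big\{\frac{\varphi_{c,\lambda,s}(x)}{\varphi_{c,\lambda,s}(y)^2}\ \Big|\ \lambda\ge0,\ \varphi_{c,\lambda,s}>0\text{ on }[y,B]\Big\}.
\]

\begin{thm}\label{t:2}
Let $U$ be a single point. Assume Condition \ref{c} and $\int_{-\infty}^Bm=\infty$. Then, almost surely,
\[
J(f)=\inf\Big\{c\in\R\ \Big|\ \int_0^1\int_{-\infty}^B\int_y^B\Psi_c(x,y,s)\,m(x)\dd x\dd S(y)\dd s<\infty\Big\}.
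\]
\end{thm}

The value depends neither on $\nu$ nor on $P_B$. The lower limit of the average reward is $-J(-f)$, so the theorem also gives a necessary and sufficient condition for the ergodic cost to exist as a limit. We do not obtain a comparable differential formula for general controlled diffusions.

\section{Examples}\label{s:ex}
In the first example, the controller has a weak drift and is rewarded on a set of density zero.

\begin{example}\label{x:1}
Let $\kappa>0$, $\beta\ge0$, $P_B\ge0$, $\sigma\equiv1$, $\nu=\delta_0$ and $U=[-1,1]$. Put $x_k:=2^{2^k}$ and $d_k:=x_k/\log k$. For $k\ge e^{\kappa+2}$, let
\[
\mu(x,\eta):=\beta\eta/d_k\ \text{ on }(-2x_k,-2x_{k-1}],\qquad I_k:=\{x\mid |x+x_k|\le\kappa d_k/2\}.
\]
Let $\mu=0$ elsewhere, and let $f$ be the indicator of $\bigcup I_k$. Then $V$ is the unique solution in $(0,1)$ of
\begin{equation}\label{e:ex}
2\int_0^1\frac{\mathrm{d}t}{t^2+2\beta t+(1+2\beta)(1-V)/V}=\kappa.
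\end{equation}
For $\beta=0$, this gives $V=\sin^2\theta$, where $\theta\in(0,\pi/2)$ and $2\theta\tan\theta=\kappa$. Moreover,
\[
\limsup_{T\to\infty}\ \sup_{u\in\mathcal D}\frac{\E R_u(T)}{T}\le1-e^{-\beta\kappa}<V.
\]
\end{example}

In the next example the drift is bounded and the reward does not depend on the control. Still, stationary Markov controls are far from optimal.

\begin{example}\label{x:2}
Let $b\ge1$, $B=1$, $P_B=0$, $\sigma\equiv1$, $\nu=\delta_0$, $U=[0,1]$ and $\ell_k:=b+k^2$. Let $\mu=0$ on $[-b,1]$. To the left of $-b$, place adjacent blocks $k=1,2,\dots$ From right to left, block $k$ consists of
\begin{itemize}
\item an ascent of length $\ell_k/b$, where $\mu=b$;
\item a descent of length $\ell_k$, where $\mu=-1$;
\item a plateau $[w_k-b,w_k]$, where $\mu=b\eta$.
\end{itemize}
Let $f$ be the indicator of $\bigcup[w_k,w_k+b]$. Then
\[
V\ge(1-e^{-2b})\frac{b}{b+1},
\]
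whereas $J(u)\le3/b$ a.s.\ for every stationary Markov control $u$.
\end{example}

The last example shows that Condition \ref{c}(c) cannot be omitted, even without control.

\begin{example}\label{x:3}
Let $\mu\equiv-1$, $\sigma\equiv1$, $P_B=0$, $\ell_n:=\exp(2^n)$ and $\nu:=\sum_{n\ge1}2^{-n}\delta_{-\ell_n^2}$. Let $f$ be the indicator of $\bigcup[-\ell_n^2-\ell_n,-\ell_n^2+\ell_n]$. Then $V=1$, but $J(f)=0$ a.s.
\end{example}

\section{Proof of the result for controlled diffusions}\label{s:pcon}
\subsection{Estimates uniform in the control}
\begin{lem}\label{l:grid}
There exist a set $\Gamma\subset(-\infty,a]$, formed by a sequence decreasing to $-\infty$, and constants $C_x$, $x\in\Gamma$, and $C_*$ such that the following holds for every control and every finite stopping time $\tau$.
\begin{enumerate}
\item[(i)] If $x\in\Gamma$ and $\tau'\ge\tau$ is the next visit to $\Gamma_x:=\Gamma\cap(-\infty,x]$, then $\E(\tau'-\tau\mid\mathcal F_\tau)\le C_x$.
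\item[(ii)] $\PP\big(q(\tau+t)-q(\tau)>C_*t\mid\mathcal F_\tau\big)\le e^{-t}$ for $t\ge1$.
\end{enumerate}
\end{lem}
\emph{Proof.} (i) For $r\le B$, take $v$ with $v'(y)=2\int_y^r\varsigma(z)^{-1}\exp(2\int_y^z\Lambda)\dd z$, $y\le r$. Then $v'\ge0$ and $\frac12\sigma^2v''+\mu v'\le-1$ for all $\eta$. By It\^o's formula, the mean exit time from $(l,r)$ is at most $v(r)-v(l)$. Choose $\Gamma$ so fine that this is at most $1$ for neighbouring points $l,r$. Now take $r=B$. Since resets decrease $v$, the mean time to reach $x\in\Gamma$ from above is at most $v(B)-v(x)$.

(ii) This is a variant of \cite[Lemma~3]{N}. Put $\Sigma:=\max_\eta\sigma^2(\cdot,\eta)$. Let $v=0$ on $(-\infty,a]$ and $v'(y)=2\int_a^y\Sigma(z)^{-1}\exp(-2\int_z^y\Lambda)\dd z$ on $[a,B]$. Then $v$ is strictly increasing on $[a,B]$, and $\frac12\sigma^2v''+\mu v'\le1$. Let $L$ be the time from a reset to the next one. Conditionally on the strict past of the first of them,
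\[
v(B)\,\PP(L\le\delta)\le\int v\dd\nu+\delta.
\]
Since $\int v\dd\nu<v(B)$, the conditional mean of $e^{-L}$ is at most a constant $\rho<1$. Hence $n+1$ resets occur in $(\tau,\tau+t]$ with conditional probability at most $e^t\rho^n$. \hfill$\square$

\medskip
Write $R^c(t):=R_u(t)-ct$ and $K:=\|f\|_\infty+|c|+|P_B|C_*+1$. By (ii),
\begin{equation}\label{e:lip}
\PP\Big(\sup_{s\le t}|R^c(\tau+s)-R^c(\tau)|>Kt\ \Big|\ \mathcal F_\tau\Big)\le e^{-t},\qquad t\ge1.
\end{equation}
Taking $c=0$ and $\tau=0$, we see that $V$ is finite.

\subsection{Recovering an arbitrary deficit}
For a fixed $c$, define
\[
w(x,d):=\sup_{u\in\mathcal D_x}\PP\Big(\sup_{t\ge0}R^c(t)>d\Big).
\]

\begin{lem}\label{l:key}
If $c<V$, then $w(x,d)\ge1/16$ for all $x\in\Gamma$ and $d>0$.
\end{lem}
\emph{Proof.} Suppose that $w(x,d)<1/16$. Choose $j_0\ge1$ such that
\[
K2^{j_0}\ge\max(d,|P_B|),\qquad\sum_{j\ge j_0}\big(C_x2^{-j}+e^{-2^j}\big)\le\frac18 .
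\]
For $j\ge j_0$, put $b_j:=5K2^j$. Let $z_j$ be the largest point $z\in\Gamma_x$ with $w(z,b_j)>1/4$, and let $z_j:=-\infty$ if there is none. The sequence $z_j$ is non-increasing. Let $\tau_j\in[0,\infty]$ be the hitting time of $z_j$. Resets land above $a$, so a process started in $[x,B)$ cannot jump over a point of $\Gamma_x$. In particular, $Z>z_j$ before $\tau_j$, and $\tau_j\le\tau_{j+1}$.

For $k>j\ge j_0$, define
\[
M^k:=\sup_{t\le2^k}R^c(t),\qquad M^k_j:=\sup_{t\le2^k\wedge\tau_j}R^c(t),\qquad
\Delta_{j,k}:=\sup_{u\in\mathcal D}\PP\big(M^k>M^k_j+b_j\big).
\]
We estimate separately the gains made after and before $\tau_j$.

\medskip\noindent{\bf Gains after $\tau_j$.} We claim that
\begin{equation}\label{e:after}
\sum_{j\ge j_0}\Delta_{j,j+r}\le r,\qquad r\ge1.
\end{equation}
Let $j_1<\dots<j_{n+1}$ be an arithmetic progression with difference $r$ and $j_1\ge j_0$. Take arbitrary controls $u_1,\dots,u_n\in\mathcal D$ and realize them independently. Let $E_i$ be the event, for $u_i$, in the definition of $\Delta_{j_i,j_{i+1}}$. It suffices to prove that $\sum_i\PP(E_i)\le1$.

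We build a control in $\mathcal D_x$ in stages. Stage $i$ begins at a time $\theta_i$ and a point $\xi_i\in\Gamma_x$, with $\theta_1=0$ and $\xi_1=x$. If the trajectory of $u_i$ hits $\xi_i$ before its own time $2^{j_{i+1}}$, we copy it from that hitting time until time $2^{j_{i+1}}$. Otherwise we copy nothing. We then wait, using the feedback $h$, until $Z\in\Gamma_x$. This ends the stage. After stage $n$, we use $h$ forever.

Let $G$ be the event that the wait in each stage $i$ is at most $2^{j_{i+1}}$ and that $|R^c|\le K2^{j+2}$ on $[0,2^{j+2}]$ for all $j\ge j_0$. By Lemma \ref{l:grid}(i) and \eqref{e:lip}, $\PP(G)\ge7/8$. On $G$ we have $\theta_i\le2^{j_i+2}$, and therefore
\begin{equation}\label{e:def}
R^c(t)\ge d-b_{j_i},\qquad t\le\theta_i .
\end{equation}
Let $\rho$ be the first time $t$ at which $Z(t)=z_{j_i}$ and $R^c(t)\ge d-b_{j_i}$ for some $i\le n$. At time $\rho$ one could switch to a control that gains more than $b_{j_i}$ with probability above $1/4$. Thus $\PP(\rho<\infty)\le4w(x,d)<1/4$.

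Consider the event $G\cap\{\rho=\infty\}\cap E_i$. By \eqref{e:def}, the point $z_{j_i}$ has not been visited by time $\theta_i$, so $\xi_i>z_{j_i}$. On $E_i$, the trajectory of $u_i$ reaches $z_{j_i}$ before time $2^{j_{i+1}}$. It therefore hits $\xi_i$ earlier, at a moment when its value of $R^c$ is at most $M^{j_{i+1}}_{j_i}$. Consequently, the copied piece gains more than $b_{j_i}$ at some moment, and \eqref{e:def} gives $\sup R^c>d$ for the constructed control. It follows that
\[
\PP\Big(\bigcup_iE_i\Big)\le\frac18+\frac14+\frac1{16}<\frac12 .
\]
The events $E_i$ are independent, so $\sum\PP(E_i)\le\log2$. This proves \eqref{e:after}.

\medskip\noindent{\bf Gains before $\tau_j$.} Let $u\in\mathcal D$, and let $\tau$ be a stopping time. We work conditionally on $\mathcal F_\tau$, on the event $\{\tau\le\tau_j,\ \tau<\infty\}$. The next visit $\tau'$ to $\Gamma_x$ satisfies $\tau'\le\tau_j$. By Lemma \ref{l:grid}(i) and \eqref{e:lip}, $R^c$ gains more than $b_j$ during $[\tau,\tau']$ with probability at most $1/8$. If $\tau'<\tau_j$, then $Z(\tau')>z_j$, so a further gain of more than $b_j$ has probability at most $1/4$. Thus a gain of more than $2b_j$ during $[\tau,\tau_j]$ has probability at most $1/2$. The jumps of $R^c$ do not exceed $b_j$, so iteration gives
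\begin{equation}\label{e:geo}
\PP\Big(\sup_{\tau\le t\le\tau_j}R^c(t)-R^c(\tau)>3nb_j\ \Big|\ \mathcal F_\tau\Big)\le2^{-n},\qquad n\ge1.
\end{equation}

Now let $\tau$ be the first time after $\tau_j$ at which $R^c\ge\sup_{[0,\tau_j]}R^c+2b_j$. Then $\PP(\tau\le2^k)\le\Delta_{j,k}$, and $R^c(\tau)\le M_j^k+3b_j$ on $\{\tau\le2^k\}$. Applying \eqref{e:geo} with $j+1$ in place of $j$, we obtain
\begin{equation}\label{e:before}
\PP\big(M^k_{j+1}-M^k_j>9nb_j\big)\le2^{-n}\Delta_{j,k}.
\end{equation}

\medskip\noindent{\bf Summation over the scales.} Take $\delta>0$ with $c+\delta<V$, and $r_0\ge1$ with $45K\sum_{r\ge r_0}r2^{-r}\le\delta/4$. For large $k$, write
\[
M^k=M^k_{j_0}+\sum_{j=j_0}^{k-r_0-1}\big(M^k_{j+1}-M^k_j\big)+\big(M^k-M^k_{k-r_0}\big).
\]
Compare these terms with $3kb_{j_0}$, $9(k-j)b_j$ and $b_{k-r_0}$, respectively. For large $k$, the sum of these thresholds is at most $\delta2^{k-1}$. Hence \eqref{e:geo} and \eqref{e:before} give, for $T\in[2^{k-1},2^k]$,
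\[
p_{c+\delta}(T)\le\sup_{u\in\mathcal D}\PP\big(M^k>\delta2^{k-1}\big)\le2^{-k}+\sum_{r=r_0+1}^{k-j_0}2^{-r}\Delta_{k-r,k}+\Delta_{k-r_0,k}.
\]
By \eqref{e:after}, the right-hand side is summable in $k$. Thus $V\le c+\delta$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{t:1}}
{\bf The upper bound.} Let $u\in\mathcal D$, $c>V$, $\delta>0$ and $t_n:=(1+\delta)^n$. By Fubini's theorem, $\int_1^\infty1_{\{R^c(T)>0\}}\dd T/T<\infty$ a.s. So, for all large $n$, the process $R^c$ takes a non-positive value on $[t_n,t_{n+1}]$. By \eqref{e:lip} and the Borel--Cantelli lemma, its oscillation on that interval is eventually at most $2K\delta t_n$. Therefore $J(u)\le c+2K\delta$ a.s. Let $\delta\downarrow0$ and $c\downarrow V$.

\medskip\noindent{\bf Construction of the optimal control.} We repeat attempts, as is customary in gambling theory \cite{DS}. Before attempt $n$, use $h$ for at least one unit of time and until $Z\in\Gamma$. Let $\theta$ be the current time, let $c=V-1/n$, and let $d$ be the least positive integer with $R^c(\theta)\ge-d$. By Lemma \ref{l:key}, there are a control in $\mathcal D_{Z(\theta)}$ and a finite horizon within which $R^c$ gains more than $d$ with probability at least $1/20$. Both can be chosen to depend only on $(n,Z(\theta),d)$. Attempt $n$ follows an independent copy of that control up to that horizon.

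This defines $u^*\in\mathcal D$. By the conditional Borel--Cantelli lemma, infinitely many attempts succeed a.s. During a successful attempt $n$, there is a time $T\ge n$ with $R_{u^*}(T)>(V-1/n)T$. Hence $J(u^*)\ge V$ a.s. \hfill$\square$

\begin{rem}\label{r:refl}
The same proof applies if $B$ is reflecting and the process starts at $B$. In that case $q\equiv0$, and Lemma \ref{l:grid}(i) holds because $v'(B)=0$.
\end{rem}

\section{Proof of the result for renewal diffusions}\label{s:pren}
Let $X$ be the diffusion with coefficients $\mu,\sigma$ that is reflected at $B$, and let $\tau_y$ be its hitting time of $y$. For a bounded Borel function $g$, let $\varphi_g$ solve $\frac12\sigma^2\varphi''+\mu\varphi'+g\varphi=0$ with $\varphi(B)=1$ and $\varphi'(B)=0$. We use the Feynman--Kac formula
\begin{equation}\label{e:FK}
\E_x\exp\int_0^{\tau_y}g(X(t))\dd t=\frac{\varphi_g(x)}{\varphi_g(y)},\qquad y\le x\le B.
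\end{equation}
For complex $g$ with $\operatorname{Re}g\le0$, it follows by optional stopping. For real $g$ with $\varphi_g>0$ on $[y,B]$, it follows from Girsanov's theorem. Indeed, weighting by the exponential produces the reflected diffusion with drift $\mu+\sigma^2\varphi_g'/\varphi_g$, which also reaches $y$ a.s. If $g$ is real and $\varphi_g$ vanishes somewhere in $[y,B]$, the expectation is infinite for $x=B$. To see this, use the Markov property at $\tau_z$ and let $z$ decrease to the largest zero.

For $y<x<B$, a \emph{double passage} is a pair of independent paths of $X$, started at $B$ and at $x$, and both stopped at $y$. We denote its total duration by $H$.

\subsection{The reward of a double passage}
\begin{lem}\label{l:den}
Let $g$ be real and bounded, let $Y$ be the integral of $g$ along a double passage, and let $v^2:=\Var Y$. Then $v\le2\|g\|_\infty\E H$. If $v>0$, then $Y$ has a density that is at least $\kappa_0/v$ on $[\E Y-\kappa_0v,\E Y+\kappa_0v]$, where $\kappa_0\in(0,1)$ is an absolute constant.
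\end{lem}
For $g\equiv1$, the factorization and the unimodality used below are classical, see Kent \cite{K} and R\"osler \cite{R}. We need them for $g$ of variable sign.

\medskip\noindent\emph{Proof.} Write $Y=Y_1+Y_2$, where $Y_1$ comes from the path started at $B$, and write $\varphi_z:=\varphi_{zg}$. The function $z\mapsto\varphi_z(y)$ is entire of order at most $1/2$, since Picard iteration bounds its $n$-th coefficient by $C^n/(n!)^2$. Its zeros are real, because at a zero
\[
0<\int_y^B\Big|\frac{\mathrm{d}\varphi_z}{\mathrm{d}S}\Big|^2\dd S=2z\int_y^Bg|\varphi_z|^2m .
\]
By Hadamard's theorem, $\varphi_z(y)=\prod(1-ze_i)$ with real $e_i$ and $\sum|e_i|<\infty$. By \eqref{e:FK}, $Y_1$ has the law of $\sum e_i\xi_i$, where the $\xi_i$ are independent standard exponential variables. This law is log-concave, and its fourth central moment is at most $9(\Var Y_1)^2$.

By the Markov property at $\tau_x$, $Y_1$ is distributed as $Y_2$ plus an independent variable. So the second and fourth central moments of $Y_2$ do not exceed those of $Y_1$. We obtain
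\begin{equation}\label{e:kurt}
\E(Y-\E Y)^4\le144v^4,\qquad v^2\le2\|g\|_\infty^2\E_B\tau_y^2\le4\|g\|_\infty^2(\E H)^2 .
\end{equation}
The last inequality uses the representation for $g\equiv1$, in which all $e_i$ are positive.

Next we show that $Y$ is unimodal. Let $\chi_z$ solve the same equation as $\varphi_z$, with $\chi_z(y)=0$ and $(\mathrm{d}\chi_z/\mathrm{d}S)(y)=1$. For imaginary $z$, consider the Green function
\[
k_z(t):=2\chi_z(t\wedge x)\varphi_z(t\vee x)/\varphi_z(y),\qquad t\in[y,B].
\]
Then
\[
\E e^{zY_2}=\frac{\varphi_z(x)}{\varphi_z(y)}=\frac{\chi_0(x)}{\chi_z(x)}\cdot\frac{k_z(x)}{k_0(x)}.
\]
By the preceding Hadamard argument, the first factor is the transform of a log-concave law, possibly degenerate.

For the second factor, take the Hilbert space of functions on $[y,B]$ that vanish at $y$, with squared norm $\frac12\int|\mathrm{d}k/\mathrm{d}S|^2\dd S$. The form $\int g\,k\,\bar l\,m$ defines a bounded self-adjoint operator $N$ on this space. Integration by parts shows that $k_0$ represents evaluation at $x$ and that $(I-zN)k_z=k_0$. By the spectral theorem,
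\[
\frac{k_z(x)}{k_0(x)}=\frac{\langle(I-zN)^{-1}k_0,k_0\rangle}{\langle k_0,k_0\rangle}=\int\frac{\varrho(\mathrm{d}e)}{1-ze}
\]
for a probability measure $\varrho$ on $\R$. This is the transform of a mixture of the laws of $e\xi_1$, which is unimodal with mode $0$. By Ibragimov's theorem \cite{I}, the convolution of a log-concave law and a unimodal law is unimodal. Hence, if $v>0$, then $Y$ has a unimodal density.

Finally, let $Y':=(Y-\E Y)/v$. By \eqref{e:kurt} and H\"older's inequality, $\E|Y'|\ge1/12$. So the positive and negative parts of $Y'$ both have mean at least $1/24$. By the Cauchy--Schwarz and Chebyshev inequalities, each of the intervals $\pm[1/48,96]$ has probability at least $48^{-2}-96^{-2}$. The density of $Y'$ therefore exceeds an absolute constant at some point of each interval. By unimodality, it does so everywhere between these points. \hfill$\square$

\medskip
Fix $x,y,s$. Let $Y_c$ be the integral of $f-c$ along the double passage, and put
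\[
\pi_c:=\E\big(e^{-sH};\,Y_c\ge0\big).
\]
By \eqref{e:FK}, $\Psi_c=\inf_{\lambda\ge0}\E e^{\lambda Y_c-sH}$. The next lemma shows that this Chernoff bound is sharp after an arbitrarily small change of $c$.

\begin{lem}\label{l:ch}
For $\varepsilon>0$, we have $\pi_c\le\Psi_c\le C\pi_{c-\varepsilon}$, where $C$ depends only on $\varepsilon$, $c$ and $\|f\|_\infty$.
\end{lem}
\emph{Proof.} The first inequality is immediate. If $Y_c\le0$ a.s., then letting $\lambda\to\infty$ gives $\Psi_c=\pi_c\le\pi_{c-\varepsilon}$.

Otherwise, let $c'\in(c-\varepsilon,c]$. Then $\E e^{\lambda Y_{c'}-sH}\to\infty$ as $\lambda\to\infty$, so the infimum is attained at some $\lambda\ge0$. The expectation remains finite near $(\lambda,c')$, because positivity of $\varphi$ on $[y,B]$ is an open condition. Let $\Q$ have density $e^{\lambda Y_{c'}-sH}/\Psi_{c'}$. Then $\E_\Q Y_{c'}\ge0$, with equality if $\lambda>0$.

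Under $\Q$, the paths form a double passage of another reflected diffusion, so Lemma \ref{l:den} applies. With $v^2=\Var_\Q Y_{c'}$, it gives
\begin{equation}\label{e:tilt}
\frac{\pi_{c'}}{\Psi_{c'}}=\E_\Q\big(e^{-\lambda Y_{c'}};\,Y_{c'}\ge0\big)\ge\frac{\kappa_0^2}{1+\lambda v}\ge\frac{\kappa_0^2}{1+2\|f-c'\|_\infty\lambda\,\E_\Q H}.
\end{equation}
If $v=0$, the left-hand side equals $1$, and the bound still holds.

The function $D(c'):=1/\Psi_{c'}$ is non-decreasing. For $c''$ near $c'$, we have $D(c'')\ge1/\E e^{\lambda Y_{c''}-sH}$, with equality at $c''=c'$. Hence $D'(c')=D(c')\lambda\,\E_\Q H$ wherever $D$ is differentiable. By \eqref{e:tilt}, for a.e.\ $c'\in(c-\varepsilon,c)$,
\[
\frac{\kappa_0^2}{\pi_{c-\varepsilon}}\le D(c)+2\|f-c'\|_\infty D'(c').
\]
It remains to integrate over $c'$ and use $\int_{c-\varepsilon}^cD'\le D(c)$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:2}}
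{\bf Reduction to reflection.} Start $X$ at $B$. If $S(-\infty)>-\infty$, then $Z$ and $X$ tend to $-\infty$. Otherwise, consider the reset cycles of $Z$ and the cycles $B\to a\to B$ of $X$. Their mean length is infinite, while the mean time above $a$ in a cycle is finite. In both cases, $q(T)=o(T)$ and each process spends time $o(T)$ above $a$, almost surely.

After the time above $a$ is deleted, both processes have the law of the diffusion reflected at $a$. Thus $J(f)$ has the same law as the corresponding upper limit for $X$. Put $R^c(t):=\int_0^t(f(X)-c)$. By Remark \ref{r:refl},
\begin{equation}\label{e:JX}
J(f)=\inf\Big\{c\ \Big|\ \int_1^\infty\PP(R^c(t)\ge0)\frac{\mathrm{d}t}{t}<\infty\Big\}\quad\text{a.s.}
\end{equation}
Replacing the strict inequality by a non-strict one does not change the infimum.

\medskip\noindent{\bf Green function representation.} Let $g=i\xi(f-c)-s$ with $\xi\in\R$. The function
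\[
t\mapsto2\varphi_g(t)\int_z^t\varphi_g(y)^{-2}\int_y^B\varphi_g(x)m(x)\dd x\dd S(y)
\]
solves $\frac12\sigma^2F''+\mu F'+gF=-1$ with $F(z)=F'(B)=0$. Therefore
\[
\E_B\int_0^{\tau_z}e^{i\xi R^c(t)-st}\dd t=2\int_z^B\int_y^B\frac{\varphi_g(x)}{\varphi_g(y)^2}\,m(x)\dd x\dd S(y).
\]
By \eqref{e:FK}, the fraction equals $\E e^{i\xi Y_c-sH}$. Let $z\to-\infty$, using the case $\xi=0$ for domination. The result is an equality between the Fourier transforms of two finite measures. Evaluating these measures on $[0,\infty)$ and integrating over $s\in(0,1)$, we obtain
\[
\int_0^\infty\frac{1-e^{-t}}{t}\,\PP(R^c(t)\ge0)\dd t=2\int_0^1\int_{-\infty}^B\int_y^B\pi_c(x,y,s)\,m(x)\dd x\dd S(y)\dd s.
\]
The theorem now follows from \eqref{e:JX} and Lemma \ref{l:ch}. \hfill$\square$

\section{Proofs of the examples}\label{s:pex}
\subsection{Proof of Example \ref{x:1}}
For $\gamma>0$ and $c\in(0,1)$, put $\lambda:=(\gamma^2+2\beta\gamma)/(2c)$ and $I:=[-\kappa/2,\kappa/2]$. Consider the equation
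\begin{equation}\label{e:ode}
\tfrac12\varphi''+\beta|\varphi'|+\lambda(1_I-c)\varphi=0 .
\end{equation}
The function $\zeta=\varphi'/\varphi$ satisfies $\zeta'=-\zeta^2-2\beta|\zeta|-2\lambda(1_I-c)$. Outside $I$, the equilibria are $\pm\gamma$, and a solution between them increases to $\gamma$ exponentially fast. Under the equation valid inside $I$, $\zeta$ decreases from $\gamma$ to $-\gamma$ over the length
\[
\omega(\gamma,c):=2\int_0^1\frac{\mathrm{d}t}{\gamma t^2+2\beta t+(\gamma+2\beta)(1-c)/c}.
\]
This function is strictly decreasing in $\gamma$, and it increases from $0$ to $\infty$ in $c$. Let $c_0$ solve $\omega(1,c_0)=\kappa$, which is \eqref{e:ex}. We use the coordinate $y=-(x+x_k)/d_k$, in which $I_k$ becomes $I$.

\medskip\noindent{\bf The upper bound.} Suppose that $\omega(\gamma,c)>\kappa$. Let $\varepsilon>0$, let $k$ be large, and let $T\in[d_k^2,d_{k+1}^2]$. We estimate the time spent in the intervals $I_j$ up to time $T$, uniformly in the control.

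\emph{Case $j>k$.} To reach $I_{k+1}$, the process must cross $[-x_{k+1}/2,-2x_k]$, where the drift contributes at most $\beta d_{k+1}$. This forces $W$ to oscillate by at least $x_{k+1}/4$, which has probability at most $2\exp(-x_{k+1}^2/(128T))$.

\emph{Case $j<k$.} Use the distance $r=B-x$, and let $\bar\mu(r)$ be the maximal drift. Put $v(0)=0$ and $v'(r)=2r\exp(2\int_0^r\bar\mu)$ for $r\le r_1:=B+2x_{k-1}$. Since $\int_0^{r_1}\bar\mu\le2\beta k\log k$, we have $v'(r_1)\le x_k^{1/2+o(1)}$. Beyond $r_1$, let $v'$ decrease linearly to $0$ over the length $x_k^{3/4}$ and then stay at $0$. Resets increase $v$, and
\[
\tfrac12v''-\bar\mu v'\ge1_{[0,r_1]}-x_k^{-1/4+o(1)},\qquad0\le v\le x_k^{5/4+o(1)} .
\]
By It\^o's formula, the mean time spent in $\{r\le r_1\}$ is at most $Tx_k^{-1/5}$.

\emph{Case $j=k$.} Let $y_0=-\log k+o(1)$ correspond to $x=-2x_{k-1}$. Put $\varphi=1$ for $y\le y_0$, and continue $\varphi$ by \eqref{e:ode} with zero initial slope. Since $\omega(\gamma,c)>\kappa$, we have $\zeta\ge-\gamma+\delta$ on $I$ for some $\delta>0$ independent of $k$. Thus $\varphi\ge k^\gamma/C$ on $I$, and the first point $y\ge\kappa/2$ with $\zeta(y)\ge0$ is bounded in $k$. From that point on, keep $\varphi$ constant. Any resulting kink is concave. For every control,
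\[
\exp\Big(\lambda d_k^{-2}\int_0^t(1_{I_k}(Z)-c)\Big)\varphi\big(y(Z(t))\big)
\]
is a non-negative supermartingale started at $1$. When the integral first reaches $\varepsilon T$, the process is in $I_k$. So this happens with probability at most $Ck^{-\gamma}\exp(-\lambda\varepsilon T/d_k^2)$.

Since $P_B\ge0$, the three cases give
\[
p_{c+2\varepsilon}(T)\le2e^{-x_{k+1}^2/(128T)}+\varepsilon^{-1}x_k^{-1/5}+Ck^{-\gamma}e^{-\lambda\varepsilon T/d_k^2}.
\]
This bound tends to $0$, and it is integrable against $\mathrm{d}T/T$ if $\gamma>1$. For $c>c_0$ we can choose $\gamma>1$, so $V\le c_0$.

We also have $\omega(0+,c)=-\beta^{-1}\log(1-c)$, understood as $\infty$ for $\beta=0$. Hence some $\gamma>0$ is available whenever $c>1-e^{-\beta\kappa}$. Since $R_u(T)\le T$, this proves the bound on the mean reward. The inequality $\omega(1,\cdot)<\omega(0+,\cdot)$ gives $c_0>1-e^{-\beta\kappa}$.

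\medskip\noindent{\bf The lower bound.} For $c<c_0$ close to $c_0$, there is $\gamma\in(0,1)$ with $\omega(\gamma,c)=\kappa$. Then \eqref{e:ode} has a positive even solution $\psi$, decreasing in $|y|$ and equal to $e^{-\gamma|y|}$ outside $I$. Put $n:=\log k$. Use $\eta=0$ until $Z$ hits $-d_k$, which takes mean time $O(d_k^2)$. Then apply the maximal drift towards $-x_k$. In the coordinate $y$ and the time unit $d_k^2$, the process becomes a Brownian motion $Y$ with drift $-\beta\sign Y$, started at $1-n$, as long as $|Y|<n-1/2$.

Put $F(t):=\int_0^t(1_I(Y)-c)$, and define $\Q$ by the martingale $e^{\lambda F(t)}\psi(Y(t))/\psi(Y(0))$. Under $\Q$, the drift outside $I$ is $-(\beta+\gamma)\sign Y$. The process is ergodic, with invariant density proportional to $\psi^2e^{-2\beta|y|}$. The invariant mean $\bar g$ of $1_I-c$ is positive, since \eqref{e:ode} gives
\[
\lambda\int(1_I-c)\psi^2e^{-2\beta|y|}\dd y=\frac12\int(\psi')^2e^{-2\beta|y|}\dd y .
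\]
In $\Q$-probability, $Y$ reaches $I$ at time $n/(\beta+\gamma)+o(n)$. Put $t_1:=(1+c/\bar g)/(\beta+\gamma)$. By the ergodic theorem, with $\Q$-probability bounded away from zero, $F(t_1n)=o(n)$ and $|Y|<n-1/2$ on $[0,t_1n]$. On this event, $\mathrm{d}\PP/\mathrm{d}\Q\ge e^{-\gamma n-o(n)}$.

Put $T_k:=t_1nd_k^2$ and let $T\in[(1+\varepsilon)T_k,(1+2\varepsilon)T_k]$. The initial phase lasts at most $\varepsilon T_k$ with probability tending to $1$. We bound its reward, and the reward in the remaining time up to $T$, by \eqref{e:lip}. This gives $p_{c-C\varepsilon}(T)\ge k^{-\gamma-o(1)}$, with $C$ independent of $\varepsilon$. Since $\gamma<1$, the integral in \eqref{e:V} diverges. Letting $\varepsilon\downarrow0$ and $c\uparrow c_0$, we obtain $V\ge c_0$.

\subsection{Proof of Example \ref{x:2}}
Constants below may depend on $b$.

\medskip\noindent{\bf Stationary Markov controls.} Fix such a control, with speed density $m$. Then $m\le1$, so the process is recurrent. We have $m(w_1)=1$ and
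\[
m(w_{k+1})=m(w_k-b)\le m(w_k),\qquad\int_{w_k}^{w_k+b}m\le\frac{m(w_k)}2.
\]
Call block $k$ closed if $m(w_{k+1})<m(w_k)/e$, and open otherwise. Split $f=f_{\rm cl}+f_{\rm op}$ accordingly.

We have $\int f_{\rm cl}\,m\le\frac12\sum_{i\ge0}e^{-i}<1$ and $\int_{-\infty}^0m\ge b$. The mean occupation density of a cycle is $2m$ on $(-\infty,0]$. By the renewal--reward formula \cite[Th.~12]{N}, the long-run average of $f_{\rm cl}$ is at most $1/b$.

For each open block, choose $\varepsilon_k\le e/(2b)$ such that $g:=f-\varepsilon_k1_{[w_k-b,w_k]}$ has zero $m$-integral over $[w_k-b,w_k+b]$. On that interval, put $v'(x):=-2m(x)^{-1}\int_{w_k-b}^xgm$. Put $g=v'=0$ elsewhere, and $v(0)=0$. Then $\frac12v''+\mu v'=-g$, the derivative $v'$ is bounded, and $v(x)=o(|x|)$. Since $|Z(T)|=O(T)$ a.s., It\^o's formula gives $\int_0^Tg(Z)\dd t=o(T)$ a.s. The upper average of $f_{\rm op}$ is therefore at most $e/(2b)$. Altogether, $J(u)\le3/b$.

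\medskip\noindent{\bf General controls.} Use $\eta=0$ until $w_k$ is reached, and $\eta=1$ afterwards. Put $r_k:=e^{2\ell_k}$.

After $w_k$ is reached, $Z-w_k$ follows the diffusion $Y$ with drift $-1$ on $(0,\infty)$ and $b$ on $(-\infty,0)$, until it leaves $(-\ell_k/b,\ell_k)$. The diffusion $Y$ is ergodic, and its invariant law gives mass $\rho:=(1-e^{-2b})b/(b+1)$ to $[0,b]$. Its scale function, normalized to vanish at $0$, has absolute value at least $r_k/C$ at both endpoints. By Tanaka's formula, the probability of leaving by time $t$ is at most $C(1+t)/r_k$. Fix $\delta>0$ such that this is at most $1/2$ for $t=2\delta r_k$ and large $k$.

For the first phase, let $S$ and $m$ correspond to $\eta=0$. Put $s(x):=S(1)-S(x)$ and $s_k:=s(w_k)$, which is of order $r_k$. Call a cycle successful if it reaches $w_k$, and stop it there. The probability of success is $1/s_k$, and the mean occupation density of a cycle is at most $2(1-s/s_k)m$. So the mean duration is at most $C_1k$. Conditionally on success, it is at most
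\[
2\int_{w_k}^1s\,(1-s/s_k)\,m\le C(kr_{k-1}+\ell_k)=o(r_k).
\]
Here we used $s\le Cr_{k-1}$ to the right of block $k$, $s\le Cr_{k-1}+1/(2bm)$ on its ascent, and $s_k-s\le1/(2m)$ on its descent.

Let $\varepsilon\in(0,1)$ and $N:=\lfloor\varepsilon\delta r_k/(8C_1k)\rfloor$. For large $k$, with probability at least $1/2$, the first $N$ cycles all fail and last at most $\varepsilon\delta r_k/2$ in total. Summing over the index of the first success, we see that $w_k$ is reached by time $\varepsilon\delta r_k$ with probability at least $N/(4s_k)\ge c_\varepsilon/k$, where $c_\varepsilon>0$.

Thus, for $c<(1-\varepsilon)\rho$ and large $k$, we have $p_c(T)\ge c_\varepsilon/(3k)$ on $[\delta r_k,2\delta r_k]$. These intervals are disjoint, so the integral in \eqref{e:V} diverges. Hence $V\ge\rho$.

\subsection{Proof of Example \ref{x:3}}
With positive probability, $B$ is hit before time $1$. For large $T$, the reset lands at a point $-\ell_n^2$ with $\ell_n\ge2T$ with probability at least $1/\log(2T)$. The process then stays in the $n$-th interval for time $T$ with probability tending to $1$. Thus $p_c(T)\ge\mathrm{const}/\log T$ for every $c<1$, and $V=1$.

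On the other hand, the number of resets has finite mean, and $Z(t)/t\to-1$ a.s. The total time spent in the first $n$ intervals has mean $O(\ell_n)$. By the Borel--Cantelli lemma, it is eventually at most $\ell_n^{3/2}$. For large $n$, the $n$-th interval is not reached before time $\ell_n^2/2$. Hence $J(f)=0$ a.s.

\end{document}
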